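# On the Tensor Order of Maximally Expressive Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Weisfeiler-Leman (GWL) test bounds what equivariant Graph Neural Networks (GNNs) can distinguish. Networks with injective equivariant layers attain this bound, but that condition does not say whether such layers exist in finite dimension, or which features they need. We settle both questions without genericity assumptions. For graphs in $\mathbb R^d$, $d\ge3$, with distinct node positions and degree at most $\Delta\ge2$, the tensor order required to match GWL is exactly $\Delta-1$:
(1) At this order, a steerable convolutional network with pairwise messages and sum aggregation matches GWL, one layer per iteration, for almost all weights.
(2) At any lower order, every network fails, whatever its depth, width and body order.
(3) If no node has more than $\kappa$ neighbours of one type at one distance, the exact threshold is $\min(\kappa,\Delta-1)$.
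We also show that order $\Theta(n)$ is necessary and sufficient for arbitrary $n$-node graphs, and that in three dimensions local rotational symmetry is the only obstruction from order six upwards.

## 1 Introduction

Models of molecules and materials usually treat their input as a sparse graph whose nodes have positions in space. Equivariant GNNs pass messages along this graph using features that rotate with the input. The highest *tensor order* of these features is one of their most expensive hyperparameters (Thomas et al., 2018; Batatia et al., 2022).

Joshi et al. (2023) introduced the GWL test and proved that it is at least as powerful as every equivariant GNN. They also proved that a GNN attains this bound on a countable dataset, provided its aggregation, update and readout are suitably injective. They left the construction of such networks open. This raises two questions: (1) Can a concrete, continuous network match GWL on all physical inputs, including symmetric ones? (2) What tensor order does this take?

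Answers are known for restricted inputs. Vector features suffice for *generic* graphs (Sverdlov & Dym, 2025) and for *fully connected* graphs in $\mathbb R^3$ (Dym et al., 2026). For cutoff graphs in $\mathbb R^3$ with at most $k$ points in any cutoff ball, Hordan et al. (2026) prove that order $9k^2-9k+4$ gives completeness. They assume that neighbourhoods overlap rigidly and that no two ordered quadruples of points are congruent. Their lower bound on the order decays with depth and body order.

**Contributions.** We replace the conditional equivalence between GNNs and GWL by an explicit construction and a matching lower bound.

- In Section 3, we determine the exact tensor order needed to match GWL in terms of the maximum degree, in every dimension $d\ge3$. With at most $k\ge3$ points per cutoff ball, order $k-2$ suffices, with no overlap or congruence assumption.
- In Section 4, we show that tensor order gives a strict hierarchy which depth cannot collapse. We then quantify the roles of symmetry, coincident nodes and dimension.
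- In Section 5, we deduce that our network is complete and universal on connected graphs.

## 2 Background

**Geometric Graphs.** Fix $d\ge3$, and let $\mathfrak G$ be $O(d)$ or $SO(d)$. A geometric graph is a finite simple undirected graph in which node $i$ carries scalars $s_i\in\mathbb R^f$, a vector $v_i\in\mathbb R^d$ and a position $x_i\in\mathbb R^d$. We write $\mathcal N_i$ for the neighbours of $i$ and call $x_{ij}=x_i-x_j$, $j\in\mathcal N_i$, the *edge vectors* at $i$. Two geometric graphs are *isomorphic* if they differ by a relabelling, a translation and an element of $\mathfrak G$.

**The GWL Test.** The *views* of a node are

$$\tau_i^0=(s_i,v_i),\qquad \tau_i^{t+1}=\big(s_i,\ v_i,\ \{\!\{(x_{ij},\tau_j^t):j\in\mathcal N_i\}\!\}\big).$$

An orthogonal matrix acts on a view by acting on every vector in it. At iteration $t\ge1$, GWL gives two nodes the same colour exactly when their views $\tau^t$ lie in the same $\mathfrak G$-orbit. The nested objects of Joshi et al. (2023) also store earlier objects and colours. These can be recovered by truncating the view, so the colourings agree. GWL *distinguishes* two graphs in $T$ iterations if their multisets of colours at iteration $T$ differ. We never stop the test early.

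**Equivariant GNNs.** A network starts from an equivariant function $h_i^0$ of $(s_i,v_i)$ and computes

$$h_i^{t+1}=\Phi_t\big(h_i^t,\ \{\!\{(x_{ij},h_j^t):j\in\mathcal N_i\}\!\}\big).\tag{1}$$

Each $h_i^t$ lies in a finite-dimensional continuous representation of $\mathfrak G$. The maps $\Phi_t$ are equivariant but otherwise arbitrary, so every body order is allowed. After $T$ layers, each node computes invariants $\sigma_i$ of $h_i^T$, and the output is a function of the multiset of the $\sigma_i$.

By induction, $h_i^t$ is an equivariant function of $\tau_i^t$. This is the upper bound of Joshi et al. (2023, Theorem 1). A $T$-layer network *matches GWL* on a class of graphs if, within that class:

- two nodes have equal invariants exactly when they have equal colours at iteration $T$; and
- two graphs have different outputs exactly when GWL distinguishes them in $T$ iterations.

**Tensor Order.** Let $R_\theta$ rotate a two-dimensional subspace by $\theta$ and fix its orthogonal complement. A representation has *order at most $L$* if the matrix entries of $R_\theta$ in it are trigonometric polynomials of degree at most $L$. By conjugacy, the choice of subspace does not matter. For $d=3$, this is the usual notion: the representation is a sum of spherical tensors with $\ell\le L$, of either parity. A network has order at most $L$ if all its feature spaces do.

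## 3 A Steerable Network that Matches GWL

**Assumptions.** Label each neighbour $j$ of $i$ by $\lambda_{ij}=(\|x_{ij}\|^2,s_j)$. The neighbours of $i$ with a given label form a *shell*. Let $\mathcal X_n(\Delta,\kappa)$ be the class of graphs with at most $n$ nodes, pairwise distinct positions, degrees at most $\Delta$, and shells of size at most $\kappa$. Taking $\kappa=\Delta$ removes the condition on shells. Attributes range over all real values.

**Intuition.** Features of order $\Delta-1$ cannot record how a regular $\Delta$-gon is turned about its axis. Injective aggregation is therefore impossible at this order when $\kappa=\Delta$, and the sufficient conditions of Joshi et al. (2023, Proposition 2) cannot hold. Our network relies on two weaker properties.

**Property 1: Aggregation loses at most one angle.** Sums of messages of order $\Delta-1$ determine a neighbourhood and its features, with one exception. If the neighbourhood is a regular $\Delta$-gon whose features share its symmetry, they determine it up to rotation about the axis.

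**Property 2: The receiver restores the angle.** Each node that receives the resulting feature is a vertex of that polygon. Its own edge vector fixes the missing rotation.

**Features and Kernels.** Fix $L\ge1$. Let $C=\bigoplus_{r=0}^d\Lambda^r\mathbb R^d$ be the space of multivectors. It has order one, because $C=\Lambda^*\mathbb R^2\otimes\Lambda^*\mathbb R^{d-2}$ and $R_\theta$ acts on the first factor as $1\oplus R_\theta\oplus1$. Let $U$ be the direct sum of one copy of each irreducible $O(d)$-representation in $C^{\otimes L}$. Then $U$ has order at most $L$. For $d=3$, it consists of one spherical tensor of each parity for each $\ell\le L$.

A *kernel* from a representation $E$ to a representation $E'$ is a polynomial map $K:\mathbb R^d\to\operatorname{Hom}(E,E')$ with $K(Qx)Q=QK(x)$ for all $Q\in O(d)$. For $d=3$, these are the Clebsch-Gordan filters of Thomas et al. (2018) and Weiler et al. (2018), with polynomial radial parts.

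**The Network.** Set $w=2n(2d+f)+1$. Each node stores

$$h_i^t=(1,s_i,v_i,\mu_{i,1}^t,\dots,\mu_{i,w}^t)\in F:=\mathbb R^{1+f}\oplus\mathbb R^d\oplus U^w,$$

where $\mu_{i,a}^0=0$ and

$$\mu_{i,a}^{t+1}=\sum_{j\in\mathcal N_i}\varphi_{t,a}(\lambda_{ij})\,K_{t,a}(x_{ij})\,(v_i,h_j^t).\tag{2}$$

Here $\varphi_{t,a}$ is a polynomial of degree at most $2n$, and $K_{t,a}$ is a kernel of degree at most $2L$ from $\mathbb R^d\oplus F$ to $U$. We scalarise only once, after the last layer, using the max filters of Cahill et al. (2022). For $a=1,\dots,w$, the node invariants and the outputs are

$$\sigma_{i,a}=\max_{Q\in\mathfrak G}\langle Qh_i^T,p_a\rangle,\qquad o_a=\sum_i\big(\beta_a+\langle\alpha_a,\sigma_i\rangle\big)^n.\tag{3}$$

The *weights* are the coefficients of $\varphi_{t,a}$ and $K_{t,a}$ in fixed bases, together with $p_a\in F$, $\alpha_a\in\mathbb R^w$ and $\beta_a\in\mathbb R$. The output is continuous in the attributes.

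### 3.1 Characterising the required tensor order

Our main result is the following. Appendix B proves part (a), and Appendix C proves part (b).

**Theorem 1.** *Let $d\ge3$, $\Delta\ge2$ and $1\le\kappa\le\Delta$, and put*

$$L^*=\min(\kappa,\Delta-1).$$

*(a) Let $L\ge L^*$ and $n,T\ge1$. For Lebesgue almost all weights, the network (2)–(3) matches GWL on $\mathcal X_n(\Delta,\kappa)$. This remains true when only one of the two graphs compared lies in the class and the other is any graph with at most $n$ nodes. If $L\ge\kappa$, kernels of degree at most $L$ suffice.*

*(b) The class $\mathcal X_{2L^*+2}(\Delta,\kappa)$ contains two connected radial cutoff graphs that GWL distinguishes in two iterations, but that no network of the form (1) and of order below $L^*$ distinguishes.*

In part (a), one choice of weights works for all graphs simultaneously. The threshold is independent of $n$, $T$ and $d$. Moreover, $h_i^T$ and $\tau_i^T$ depend only on the $T$-hop ball around $i$. The statement about nodes therefore holds for graphs of any size, provided $n$ bounds the size of these balls.

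## 4 Understanding Tensor Order via GWL

**Overview.** We now examine how the required order depends on (1) the other design choices, (2) the symmetry of the input, (3) coincident nodes, and (4) the dimension. The lower bounds are proved in Appendix C and the remaining constructions in Appendix D.

### 4.1 Role of depth and body order: a strict hierarchy

Joshi et al. (2023) showed that equivariant message passing is strictly stronger than invariant message passing. Theorem 1, with $\kappa=L+1$ and $\Delta=L+2$, makes this the first step of an infinite hierarchy.

**Corollary 2.** *For every $L\ge0$, some pair of connected graphs on $2L+4$ nodes is distinguished by a two-layer network of order $L+1$ with pairwise messages, and by no network of order at most $L$.*

**Practical Implications.** For bond graphs with at most four bonds per atom, the required order is three. The proof of the lower bound applies to the bond graphs of staggered and eclipsed ethane, which no network of order two can separate. At the other extreme, generic graphs have $\kappa=1$. This agrees with the order found by Sverdlov & Dym (2025).

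### 4.2 Role of symmetry: large neighbourhoods in three dimensions

Large shells need not force a high order if the aggregation may have high body order. Let $d=3$. We say that node $i$ has an *$m$-fold axis* if some rotation of order $m$ fixes $\tau_i^1$ and moves an edge vector at $i$. Let $\mathcal S_n(L)$ be the class of graphs with at most $n$ nodes, distinct positions, and no $m$-fold axis with $m>L$. Degrees are unrestricted.

**Theorem 3.** *Let $d=3$ and $L\ge6$. For all $n,T\ge1$, a continuous $T$-layer network of order $L$ matches GWL on $\mathcal S_n(L)$. If $n\ge2L+2$, the class contains a pair that GWL distinguishes and no network of lower order does.*

**Practical Implications.** Joshi et al. (2023) observed experimentally that layers of order $L$ lose the orientation of structures with more than $L$-fold symmetry. By Theorem 3, this is the only obstruction once $L\ge6$. In particular, order six suffices at any cutoff if no neighbourhood has a sevenfold or higher axis.

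### 4.3 Role of distinct positions: arbitrary geometric graphs

GWL is also defined when nodes share a position. It can still be matched, but the degree no longer controls the order.

**Theorem 4.** *For all $n,T\ge1$, a continuous $T$-layer network of order $n$ matches GWL on all geometric graphs with at most $n$ nodes. For $n\ge6$, there are two trees with at most $n$ nodes and maximum degree three that GWL distinguishes and no network of order at most $n/8$ does.*

### 4.4 Role of dimension: Cartesian rank

A network has *Cartesian rank* at most $r$ if each irreducible part of its feature spaces occurs in some $(\mathbb R^d)^{\otimes\ell}$ with $\ell\le r$, possibly twisted by the determinant. Rank and order coincide for $d=3$. Unlike the required order, the required rank grows with the dimension.

**Proposition 5.** *Let $\Delta\ge3$. The least Cartesian rank at which GWL can be matched on $\mathcal X_n(\Delta,\Delta)$ for all $n$ and $T$ lies between $\lceil d/2\rceil\lfloor(\Delta-1)/2\rfloor$ and $d(\Delta-1)$. It is therefore $\Theta(d\Delta)$.*

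## 5 Completeness and Universality

Idealised networks can reconstruct the positions of a connected graph (Joshi et al., 2023; Sverdlov & Dym, 2025). Theorem 1 transfers this ability to an explicit network. Appendix E gives the details.

**Corollary 6.** *Take the network and weights of Theorem 1(a). Suppose that $\mathcal G\in\mathcal X_n(\Delta,\kappa)$ has a node within $T-1$ hops of every node. Then every graph with at most $n$ nodes and the same output as $\mathcal G$ is isomorphic to $\mathcal G$. On any compact set of such graphs $\mathcal G$, multilayer perceptrons applied to the output approximate every continuous isomorphism-invariant function uniformly.*

By Theorem 1(b), both conclusions fail below order $L^*$ when $n\ge2L^*+2$ and $T\ge3$.

## 6 Conclusion

The GWL bound is attained by steerable convolutions followed by a single scalarisation. The tensor order this takes is $\min(\kappa,\Delta-1)$, and no increase in depth, width or body order can lower it.

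**Future Work.** Our results concern exact discrimination. It remains to quantify how stably nearly symmetric graphs are separated, and to find the sharp constants in Theorem 4 and Proposition 5.

## References

- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Batatia, I., Kovács, D., Simm, G., Ortner, C., Csányi, G. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. NeurIPS, 2022.
- Cahill, J., Iverson, J., Mixon, D., Packer, D. Group-invariant max filtering. arXiv:2205.14039, 2022.
- Cen, J., Li, A., Lin, N., Ren, Y., Wang, Z., Huang, W. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS, 2024.
- Dym, N., Amir, T., Dang, G. C., Morris, C. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
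- Dym, N., Gortler, S. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.
- Dym, N., Maron, H. On the universality of rotation equivariant point cloud networks. ICLR, 2021.
- Eisenbud, D., Green, M., Harris, J. Cayley-Bacharach theorems and conjectures. Bull. Amer. Math. Soc., 1996.
- Hielscher, R., Lippert, L. Locally isometric embeddings of quotients of the rotation group modulo finite symmetries. arXiv:2007.09664, 2020.
- Hong, Y. On spherical $t$-designs in $\mathbb R^2$. European J. Combin., 1982.
- Hordan, S., Derksen, H., Petrache, M., Dym, N. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- Joshi, C. K., Bodnar, C., Mathis, S. V., Cohen, T., Liò, P. On the expressive power of geometric graph neural networks. ICML, 2023.
- Maennel, H., Unke, O., Müller, K.-R. Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties. arXiv:2409.02730, 2024.
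- Ruhe, D., Brandstetter, J., Forré, P. Clifford group equivariant neural networks. NeurIPS, 2023.
- Smidt, T., Geiger, M., Miller, B. Finding symmetry breaking order parameters with Euclidean neural networks. Phys. Rev. Research, 2021.
- Sverdlov, Y., Dym, N. On the expressive power of sparse geometric MPNNs. ICLR, 2025.
- Thomas, N., et al. Tensor field networks. arXiv:1802.08219, 2018.
- Wang, S.-H., Hsu, Y.-C., Baker, J., Bertozzi, A., Xin, J., Wang, B. Rethinking the benefits of steerable features in 3D equivariant graph neural networks. ICLR, 2024.
- Weiler, M., Geiger, M., Welling, M., Boomsma, W., Cohen, T. 3D steerable CNNs. NeurIPS, 2018.

## A Discussion

**Related Work.** Dym & Maron (2021) proved universality of tensor field networks on fully connected graphs with unbounded order. Maennel et al. (2024) constructed complete covariants of a single point configuration. The closest positive results for sparse graphs are those of Sverdlov & Dym (2025), who match GWL on generic inputs, and of Hordan et al. (2026). The regularity assumptions of the latter allow completeness with one MACE layer, whereas Corollary 6 uses a depth exceeding the graph radius and a max filter readout.

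It is well known that equivariant features inherit the symmetry of their input (Smidt et al., 2021). Cen et al. (2024) used this to show that low-order outputs vanish on symmetric graphs. Our lower bound concerns *invariant* outputs, for which order one suffices on fully connected graphs in $\mathbb R^3$ (Dym et al., 2026). Our examples combine the chains of Joshi et al. (2023) with pairs of coaxial polygons. Such pairs also appear in the lower bound of Hordan et al. (2026), which holds within a class satisfying an overlap condition that we do not impose. Wang et al. (2024) argue that feature dimension matters more than order. Corollary 2 shows that, in the worst case, dimension cannot replace order.

Several of our tools come from earlier work. Lemma 7 is the dimension count of Dym & Gortler (2025); see also Amir et al. (2023). Ruhe et al. (2023) built networks from the equivariance of the Clifford product, which we use for interpolation. Lemma 9 combines a classical interpolation argument (see Eisenbud et al., 1996) with one familiar from designs on the circle (Hong, 1982). The description of point groups as stabilisers of tensors is also classical (see Hielscher & Lippert, 2020).

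**Limitations.** The thresholds are worst-case statements, and particular families of graphs need less. We assume exact arithmetic and make no claim about training. Our features include pseudotensors. When $L<\kappa$, the filters have degree up to $2L$, although messages and features have order $L$. Each max filter requires an optimisation over $\mathfrak G$. The layers in Theorems 3 and 4 are polynomial, but we do not bound their degree.

## B Proof of the Upper Bound (Section 3.1)

Call an $O(d)$-representation $E$ *admissible* if all its irreducible parts occur in $U$. The equivariant linear maps $E\to U$ are then jointly injective, and so are those from $E$ to $C^{\otimes L}$. The spaces $C^{\otimes L}$, $\mathbb R^d\oplus F$ and $(\mathbb R^d)^{\otimes\ell}$ with $0\le\ell\le L$ are admissible.

Suppose that a relation $\sum_kK(y_k)e_k=0$ holds for all kernels into $U$ of degree at most $q$. Then it holds for such kernels into any admissible space, as one sees by composing with equivariant linear maps to $U$. We use this observation throughout.

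### B.1 Almost all weights

**Lemma 7.** *Let $M$ be a semialgebraic set of dimension less than $w$, and let $D(y,\theta)$ be a semialgebraic map on $M\times\mathbb R^p$. Suppose that $\{\theta:D(y,\theta)=0\}$ has empty interior for each $y\in M$. Then for almost all $(\theta_1,\dots,\theta_w)$, no $y\in M$ satisfies $D(y,\theta_a)=0$ for all $a$.*

*Proof.* The solutions $(y,\theta_1,\dots,\theta_w)$ form a semialgebraic set of dimension at most $(w-1)+w(p-1)<wp$. Its projection to $\mathbb R^{wp}$ has measure zero. ∎

Pairs of graphs with at most $n$ nodes, with or without a marked node in each, form a finite union of Euclidean spaces of dimension at most $w-1$. We claim that almost all weights have the following properties on these pairs.

- **(W1)** If two nodes agree in all $w$ channels of a layer, then their sums (2) in that layer agree for every allowed choice of $\varphi$ and $K$.
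- **(W2)** If $\sigma_i=\sigma_{i'}$, then $h_i^T$ and $h_{i'}^T$ lie in the same $\mathfrak G$-orbit.
- **(W3)** If two outputs agree, then so do the multisets of node invariants.

At each stage, fix the earlier weights. Let $M$ be the semialgebraic set of pairs for which the conclusion is false, and let $D$ be the difference in a single channel with weights $\theta$. We check the hypothesis of Lemma 7.

For (W1), $D(y,\cdot)$ is a nonzero polynomial map by the definition of $M$.

For (W2), the functions $p\mapsto\max_Q\langle Qh,p\rangle$ and $p\mapsto\max_Q\langle Qh',p\rangle$ are convex. If they agree on an open set, they have a common gradient at some point of it. This gradient equals both a maximiser $Qh$ and a maximiser $Q'h'$, so the orbits coincide.

For (W3), $D(y,\cdot)$ is a polynomial. If it vanishes identically, then for every $\alpha$ the two multisets of numbers $\langle\alpha,\sigma_i\rangle$ have equal power sums of degrees $0,\dots,n$, and hence are equal. Choosing $\alpha$ to be injective on the finitely many invariants present shows that the multisets of invariants agree.

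The set of weights violating any of the three properties is semialgebraic. Lemma 7 and Fubini's theorem show that it has measure zero.

### B.2 Recovering a shell

The first lemma is a noncommutative form of Lagrange interpolation. Each multivector factor removes two points, one by left and one by right multiplication, and neither operation raises the order.

**Lemma 8.** *Let $E$ be admissible and $0\le q\le2L$. Let $y_0,\dots,y_q\in\mathbb R^d$ be distinct, and let $e_0,\dots,e_q\in E$. If $\sum_kK(y_k)e_k=0$ for every kernel from $E$ to $U$ of degree at most $q$, then every $e_k$ is zero.*

*Proof.* Equip $C$ with the Clifford product. This product is associative, it satisfies $xx=\|x\|^2$ for $x\in\mathbb R^d$, and $O(d)$ acts on it by algebra automorphisms. On the ordinary tensor product $C^{\otimes L}$, let $M_{2\ell-1}(x)$ and $M_{2\ell}(x)$ be left and right multiplication by $x$ in the $\ell$-th factor. Then:

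- each $M_k$ is a kernel and is linear in $x$;
- $M_k(x)$ is invertible for $x\ne0$, since its square is $\|x\|^2$ times the identity;
- $M_k(x)$ and $M_{k'}(y)$ commute for $k\ne k'$.

For an equivariant linear map $\iota:E\to C^{\otimes L}$, define

$$P(x)=\prod_{k=1}^qM_k(x-y_k)\,\iota=\sum_{S\subseteq\{1,\dots,q\}}\Big(\prod_{k\notin S}M_k(-y_k)\Big)\Big(\prod_{k\in S}M_k(x)\,\iota\Big).$$

Each summand is a constant matrix times a kernel of degree at most $q$. Hence $\sum_kP(y_k)e_k=0$. Since $P(y_k)=0$ for $k\ge1$, we obtain $P(y_0)e_0=0$. The factors $M_k(y_0-y_k)$ are invertible, so $\iota e_0=0$. This holds for all $\iota$, so $e_0=0$. The same argument applies to every index. ∎

**Lemma 9.** *Let $X$ be a set of $k\le L+1$ points on a sphere, and let $X'$ be a finite multiset on the same sphere. Suppose that every polynomial of degree at most $L$ has the same sum over $X$ and over $X'$. Then either $X=X'$, or $k=L+1$ and $X,X'$ are disjoint regular $k$-gons on a common circle. (A regular $2$-gon is a pair of opposite points of the circle.)*

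*Proof.* Constant polynomials give $|X'|=k$. Let $Z$ be the set of points whose multiplicities in $X$ and $X'$ differ, and suppose $Z\ne\emptyset$. By hypothesis, no polynomial of degree at most $L$ is nonzero at exactly one point of $Z$.

No three points of a sphere are collinear. So for $z_0\in Z$, any one or two other points of $Z$ are zeros of an affine function that is nonzero at $z_0$. If $|Z|\le2L+1$, a product of at most $L$ such functions gives a contradiction. Thus $|Z|=2L+2$, which forces $k=L+1$ and makes $X'$ a set disjoint from $X$.

Suppose that $Z$ contains affinely independent points $z_0,z_1,z_2,z_3$. One affine function vanishes at $z_1,z_2,z_3$ but not at $z_0$. A further $L-1$ functions remove the remaining $2L-2$ points, again a contradiction. So $Z$ lies in an affine plane, and hence on a circle.

Identify this circle with the unit circle in $\mathbb C$ by a similarity. The power sums of $X$ and $X'$ agree in degrees $1,\dots,k-1$. By Newton's identities, their elementary symmetric functions satisfy $b_\ell=b'_\ell$ for $1\le\ell<k$. Since $X\ne X'$, we have $b_k\ne b'_k$. Points of modulus one satisfy $b_{k-\ell}=b_k\overline{b_\ell}$, and likewise for $X'$. Therefore $(b_k-b'_k)\overline{b_\ell}=0$, so $b_\ell=b'_\ell=0$ for $1\le\ell<k$. Each set thus consists of the $k$-th roots of a constant. ∎

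**Lemma 10.** *Let $E$ be admissible. Consider finite families $(y_j,e_j)$ and $(y'_j,e'_j)$ in $\mathbb R^d\times E$, with all $y_j,y'_j$ on one sphere about the origin. Assume that the first family has $k\le L+1$ members, that the $y_j$ are distinct, and that some invariant linear functional $\eta$ equals $1$ on all $e_j,e'_j$. Suppose that*

$$\sum_jK(y_j)e_j=\sum_jK(y'_j)e'_j\tag{4}$$

*for all kernels from $E$ to $U$ of degree at most $2L$. Then the families have the same size, and after reindexing one of the following holds:*

1. *$(y'_j,e'_j)=(y_j,e_j)$ for all $j$.*
2. *$k=L+1$, the sets $\{y_j\}$ and $\{y'_j\}$ are disjoint, and there is $R\in SO(d)$ with $(y'_j,e'_j)=(Ry_j,Re_j)$ for all $j$.*

*If $k\le L$, kernels of degree at most $L$ suffice.*

*Proof.* The kernels $K(x)e=\eta(e)\,x^{\otimes\ell}$, for $\ell\le L$, give the hypothesis of Lemma 9. If the positions agree, apply Lemma 8 to the differences $e_j-e'_j$ to obtain case 1. This uses only kernels of degree at most $L$, which also proves the last assertion.

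Otherwise, $k=L+1$ and the positions form disjoint regular $k$-gons on a circle. The centre of this circle is the point of its plane nearest the origin. The circle is therefore an orbit of a family of plane rotations $R_\theta$. Put $\theta_j=2\pi j/k$ and index the points so that

$$y_j=R_{\theta_j}y_0,\qquad y'_j=R_{\gamma+\theta_j}y_0\qquad(0\le j<k).$$

For each kernel into $U$, the function $\theta\mapsto K(R_\theta y_0)R_\theta e_0=R_\theta K(y_0)e_0$ is a trigonometric polynomial of degree at most $L<k$. Its sums over the angles $\theta_j$ and over the angles $\gamma+\theta_j$ are equal, since both are $k$ times its constant term. Subtracting this identity from (4) cancels the term at $y_0$ and leaves

$$\sum_{j=1}^{k-1}K(y_j)\big(e_j-R_{\theta_j}e_0\big)-\sum_{j=0}^{k-1}K(y'_j)\big(e'_j-R_{\gamma+\theta_j}e_0\big)=0.$$

This relation involves $2k-1=2L+1$ distinct points. By Lemma 8, every bracket vanishes. Hence $e'_j=R_\gamma e_j$, which is case 2. ∎

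### B.3 Proof of Theorem 1(a)

Fix weights satisfying (W1)–(W3). We prove the following statement by induction on $t$.

**Claim.** *Let $i$ be a node of $\mathcal G\in\mathcal X_n(\Delta,\kappa)$, let $i'$ be a node of any graph $\mathcal G'$ with at most $n$ nodes, and suppose $h_i^t=h_{i'}^t$. Then $\tau_{i'}^t=R\tau_i^t$ for some $R\in SO(d)$. If, in addition, $i$ and $i'$ have an edge vector in common, then $\tau_{i'}^t=\tau_i^t$.*

For $t=0$, the feature contains $\tau_i^0$. Assume the claim at $t$, and let $h_i^{t+1}=h_{i'}^{t+1}$. Then $s_i=s_{i'}$ and $v_i=v_{i'}$.

At most $2n$ labels occur at the two nodes. We may therefore choose $\varphi$ to be $1$ at any one of them and $0$ at the others. By (W1), equation (4) holds for each pair of shells with the same label, with

$$y_j=x_{ij},\qquad e_j=(v_i,h_j^t),$$

and likewise at $i'$. Shells of $\mathcal G$ have at most $\kappa\le L+1$ members, at distinct positions. The constant coordinate of $h_j^t$ supplies $\eta$. So Lemma 10 applies to every label, including those whose shell at $i$ is empty.

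*Suppose that case 1 holds for every label.* We obtain a bijection $j\mapsto j'$ between the neighbourhoods with $x_{ij}=x_{i'j'}$ and $h_j^t=h_{j'}^t$. The graphs are undirected, so $j$ and $j'$ have the common edge vector $x_{ji}=x_{j'i'}$. The induction hypothesis gives $\tau_j^t=\tau_{j'}^t$. Hence $\tau_i^{t+1}=\tau_{i'}^{t+1}$.

*Suppose that case 2 holds for some label.* Then $\kappa\ge L+1$, so $L\ge L^*$ forces $L+1\ge\Delta$. This shell is therefore all of $\mathcal N_i$. Since corresponding shells have equal sizes, its partner is all of $\mathcal N_{i'}$. We obtain $R\in SO(d)$ and a bijection with

$$x_{i'j'}=Rx_{ij},\qquad v_{i'}=Rv_i,\qquad h_{j'}^t=Rh_j^t.$$

The rotated graph $R\mathcal G$ also lies in $\mathcal X_n(\Delta,\kappa)$. In it, node $j$ has feature $h_{j'}^t$ and the edge vector $Rx_{ji}=x_{j'i'}$. The induction hypothesis gives $\tau_{j'}^t=R\tau_j^t$, and hence $\tau_{i'}^{t+1}=R\tau_i^{t+1}$. In this case $i$ and $i'$ have no common edge vector, so the second assertion is vacuous. This proves the claim.

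Now suppose $\sigma_i=\sigma_{i'}$. By (W2), $h_{i'}^T=Qh_i^T$ for some $Q\in\mathfrak G$. The claim, applied to $Q\mathcal G$, gives $\tau_{i'}^T=RQ\tau_i^T$ with $RQ\in\mathfrak G$. So the GWL colours agree. Conversely, equal colours give equal invariants in every network. The statement about graphs follows from (W3).

Finally, if $L\ge\kappa$, every shell of $\mathcal G$ has at most $L$ members. Lemma 10 then needs only kernels of degree at most $L$. ∎

## C Proofs of the Lower Bounds (Sections 3.1 and 4)

### C.1 Twisting about a bridge

**Lemma 11.** *Let $\mathcal G$ be connected with all $v_i=0$, and suppose that deleting the edge $\{a,b\}$ splits it into parts $V_a\ni a$ and $V_b\ni b$. Let $A\le SO(d)$ be a group such that, for each $Q\in A$, some scalar-preserving automorphism $\pi$ fixes $a,b$ and satisfies $x_{\pi(i)}=Qx_i$ for all $i$. Let $R\in SO(d)$ fix $x_a$ and $x_b$, and obtain $\mathcal G'$ by applying $R$ to the positions in $V_b$.*

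*If $R$ fixes every $A$-fixed vector in the feature spaces of a network, then that network has the same output on $\mathcal G$ and $\mathcal G'$.*

*Proof.* By equivariance, $h_a^t(\mathcal G)$ and $h_b^t(\mathcal G)$ are fixed by $A$, and hence by $R$. We show by induction that

$$h_i^t(\mathcal G')=h_i^t(\mathcal G)\ \ (i\in V_a),\qquad h_i^t(\mathcal G')=Rh_i^t(\mathcal G)\ \ (i\in V_b).$$

This holds for $t=0$ because $v_i=0$. If it holds at $t$, then both formulas are valid at both $a$ and $b$. Also $Rx_{ab}=x_{ab}$. So the whole input to (1) is unchanged at each node of $V_a$, and is transformed by $R$ at each node of $V_b$. Equivariance of $\Phi_t$ completes the step. All node invariants therefore agree. ∎

For $A=\langle R_{2\pi/m}\rangle$ and $R=R_{\pi/m}$, the hypothesis on features holds for every network of order below $m$. Indeed, if $h$ is $A$-fixed, then $\theta\mapsto R_\theta h$ is a trigonometric polynomial of degree below $m$ with period $2\pi/m$. It is therefore constant.

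**A common layout.** Each example below consists of two copies of a rooted graph with levels $0,\dots,k$, joined by an edge between the roots. All scalars are equal and all $v_i$ are zero. Level $\ell$ lies at height $\ell+1$ in one copy and at height $-(\ell+1)$ in the other, along a fixed axis. Horizontal coordinates have norm at most $\sqrt k$, and the roots lie on the axis. The two sets at level $k$ have equal horizontal projections in $\mathcal G$ and disjoint ones in $\mathcal G'$.

GWL distinguishes any such pair in $k+1$ iterations. In $\mathcal G$, some two nodes are at distance exactly $2k+2$. In $\mathcal G'$, level-$k$ nodes of opposite copies are further apart than this, while every other pair has squared distance at most $(2k+1)^2+4k<(2k+2)^2$. Summing edge vectors along the branches of a view recovers relative positions. So the colour of a root of $\mathcal G$ at iteration $k+1$ records the distance $2k+2$, and this colour cannot occur in $\mathcal G'$.

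### C.2 The examples

*Proof of Theorem 1(b).* Let $m=L^*$ and $k=1$. In $\mathbb C\times\mathbb R\subseteq\mathbb R^d$, take the roots $(0,\pm1)$ and the rings $\{(\zeta,\pm2):\zeta^m=1\}$. Join points at distance at most $3$.

Each ring forms a clique with its own root, which is at distance $\sqrt2$ from it. The roots are at distance $2$. All other distances between the copies are at least $\sqrt{10}$, so the edge between the roots is a bridge. Each root has shells of sizes $m$ and $1$, and each ring node has degree $m$. The graph thus lies in $\mathcal X_{2m+2}(\Delta,\kappa)$.

Rotating one ring by $\pi/m$ preserves all these facts. Lemma 11, with $A=\langle R_{2\pi/m}\rangle$, shows that no network of order below $m$ detects this rotation. GWL detects it in two iterations. ∎

*Proof of the lower bound in Theorem 3.* Use the same pair with $m=L$. A rotation that fixes a one-hop view permutes each shell. If it moves an edge vector, its order is the size of that vector's orbit, which is at most $L$. Both graphs therefore lie in $\mathcal S_n(L)$. ∎

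*Proof of the lower bound in Theorem 4.* Let $m=2^k$ be the largest power of two with $4m-2\le n$. Then $k\ge1$ and $m>n/8$. Take the binary tree whose level $\ell$ consists of the residues modulo $2^\ell$, with reduction as the parent map. Place the levels below $k$ on the axis, and give leaf $r$ the horizontal coordinate $e^{2\pi\mathrm ir/m}$.

The doubled tree has $4m-2$ nodes and maximum degree three. Adding $1$ to every residue is an automorphism that realises $R_{2\pi/m}$. Apply Lemma 11 with $R=R_{\pi/m}$. ∎

*Proof of Proposition 5.* The space $C^{\otimes L}$ has Cartesian rank at most $dL$, so the upper bound follows from Theorem 1(a).

For the lower bound, put $k=\lfloor(d-1)/2\rfloor$ and $m=2\lfloor(\Delta-1)/2\rfloor$. The torus $(S^1)^k$ acts on $\mathbb C^k\times\mathbb R\subseteq\mathbb R^d$ by multiplying the complex coordinates. Define

$$A=\big\{z\in(S^1)^k: z_1^m=\dots=z_{k-1}^m=1,\ \ (z_1\cdots z_{k-1})^{m/2}z_k^m=1\big\},$$

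and let $R=(1,\dots,1,e^{\pi\mathrm i/m})$. Take the tree of prefixes of elements of $A$, giving the prefix $(z_1,\dots,z_\ell)$ the horizontal coordinate $(z_1,\dots,z_\ell,0,\dots,0)$. Each non-leaf has $m$ children. The doubled tree and its twist by $R$ therefore have degree at most $\Delta$, and their positions are distinct. The group $A$ acts by automorphisms that fix the roots. Since $R\notin A$, the sets $A$ and $RA$ are disjoint, as the common layout requires.

On a complexified feature space of Cartesian rank at most $r$, the torus acts by characters $z\mapsto z^\nu$ with $\nu\in\mathbb Z^k$ and $\|\nu\|_1\le r$. The $A$-fixed vectors are spanned by weight vectors whose character is trivial on $A$. Such a character is a product of powers of the characters defining $A$, so

$$\nu=m(c_1,\dots,c_{k-1},0)+c\,(m/2,\dots,m/2,m)$$

for integers $c_1,\dots,c_{k-1},c$. If $c$ is odd, then $\|\nu\|_1\ge(k+1)m/2$. If $c$ is even, the character equals $1$ at $R$. Lemma 11 therefore applies whenever $r<(k+1)m/2=\lceil d/2\rceil\lfloor(\Delta-1)/2\rfloor$. ∎

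## D Constructions with High Body Order (Sections 4.2 and 4.3)

For a subgroup $H\le O(d)$, let $U^H$ be the space of $H$-fixed vectors in $U$. Call $H$ *visible* if every $Q\in O(d)$ that fixes $U^H$ pointwise belongs to $H$. The stabiliser of a vector in an admissible representation is visible, since that representation embeds in a direct sum of copies of $U$. Fix a nonzero $O(d)$-invariant vector $u_0\in U$.

**Lemma 12.** *Let $\mathcal X$ be a class of graphs with at most $n$ nodes that is closed under $O(d)$. Suppose that every view occurring in $\mathcal X$ has a visible stabiliser in $O(d)$. Then for every $T\ge1$, a continuous $T$-layer network with feature space $F$ matches GWL on $\mathcal X$.*

*Proof.* We use a standard fact. For a compact group acting linearly, every equivariant map from a finite union of orbits to $U$ extends to an equivariant polynomial map. Indeed, such maps are continuous and form a finite-dimensional space. By the Stone-Weierstrass theorem and averaging over the group, restrictions of equivariant polynomial maps form a dense subspace, which must be the whole space.

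We construct polynomial, $O(d)$-equivariant layers such that $h_i^t$ determines $\tau_i^t$ within $\mathcal X$. Start with $h_i^0=(1,s_i,v_i,0)$. Given $h^t$, put

$$\xi_i=\big(s_i,v_i,\{\!\{(x_{ij},h_j^t):j\in\mathcal N_i\}\!\}\big).$$

By the induction hypothesis and closure under $O(d)$, we have $\xi_{i'}=Q\xi_i$ if and only if $\tau_{i'}^{t+1}=Q\tau_i^{t+1}$. In particular, the stabiliser $H$ of $\xi_i$ is visible.

Let $\mathcal P$ be the space of equivariant $U$-valued functions of such inputs that, for each degree $k<n$, are polynomial and symmetric in the $k$ neighbours. We show that $\mathcal P$ separates any two inputs $\xi_i\ne\xi_{i'}$ arising in $\mathcal X$. If the degrees differ, use the degree times $u_0$. Otherwise, order the neighbours and let $O(d)\times S_k$ act, with $S_k$ acting trivially on $U$.

- If the two orbits differ, extend the map equal to $u_0$ on one and to $0$ on the other.
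- If $\xi_{i'}=Q\xi_i$, then $Q\notin H$, so some $u\in U^H$ has $Qu\ne u$. Sending $\xi_i$ to $u$ defines an equivariant map on the orbit, because the stabiliser of the ordered input projects into $H$. Extend this map.

For each pair of degrees, the coordinates of $\psi(\xi)-\psi(\xi')$, for $\psi\in\mathcal P$, generate a polynomial ideal. By Hilbert's basis theorem, a finite-dimensional subspace $\mathcal P_0\subseteq\mathcal P$ separates the same pairs as $\mathcal P$. Lemma 7, with parameter space $\mathcal P_0$, gives $\psi_1,\dots,\psi_w$ that separate all those pairs which arise in graphs with at most $n$ nodes.

Set $h_i^{t+1}=(1,s_i,v_i,\psi_1(\xi_i),\dots,\psi_w(\xi_i))$. This completes the induction. Finish with (3). The proofs of (W2) and (W3) apply unchanged, so the network matches GWL. ∎

*Proof of the upper bound in Theorem 3.* Suppose that a rotation $R$ of finite order greater than $L$ fixes a view $\tau_i^t$ in $\mathcal S_n(L)$. We claim that $R$ fixes every vector in that view. It fixes $v_i$. If $t\ge1$, it also fixes $\tau_i^1$, and hence every edge vector at $i$, by the definition of the class. These edge vectors are distinct, so $R$ fixes each $\tau_j^{t-1}$. The claim follows by induction. All rotations about the axis of $R$ then fix the view.

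Let $H$ be the stabiliser of a view, and put $H_0=H\cap SO(3)$. We have shown that if $H_0$ is finite, its elements have order at most $L$. By the classification of closed subgroups of $SO(3)$, the group $H_0$ is conjugate to one in the following table. Each is the common stabiliser in $SO(3)$ of the listed polynomials in $(x,y,z)$.

| Group | Polynomials |
|---|---|
| cyclic $C_m$, $1\le m\le L$ | $z$ and $\operatorname{Re}(x+\mathrm iy)^m$ |
| dihedral $D_m$, $2\le m\le L$ | $z^2$ and $\operatorname{Re}(x+\mathrm iy)^m$ |
| tetrahedral | $xyz$ |
| octahedral | $x^4+y^4+z^4$ |
| icosahedral | $\sum_u\langle u,(x,y,z)\rangle^6$, over the vertices $u$ of an icosahedron |
| $SO(2)$, $O(2)$, $SO(3)$ | $z$, $z^2$, $1$, respectively |

All degrees are at most $L$. So $H_0$ is the stabiliser of a vector $u$ in an $SO(3)$-representation $V$ of order at most $L$. Recall that $O(3)=SO(3)\times\{\pm I\}$.

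If $H=H_0$, let $-I$ act trivially on $V$ and append a nonzero pseudoscalar to $u$. The stabiliser of the resulting vector is $H$.

Otherwise, $-R\in H$ for some rotation $R$. Then $R$ normalises $H_0$ and $R^2\in H_0$. Let $-I$ act on $V\oplus V$ by exchanging the summands. The vector $(u,Ru)$ is fixed by $H_0$ and by $-R$, and its stabiliser meets $SO(3)$ in exactly $H_0$. Its stabiliser is therefore $H$.

For $d=3$, every $O(3)$-representation of order at most $L$ is admissible. Hence $H$ is visible, and Lemma 12 applies. ∎

*Proof of the upper bound in Theorem 4.* Let $L=n$, and let $H$ be the stabiliser of a view. The relative positions occurring in the view form a set of at most $n$ vectors, and so do its vector attributes. List both sets in one tuple $y^*=(y_1^*,\dots,y_r^*)$. The group $H$ preserves each set. Every orthogonal map that fixes $y^*$ belongs to $H$, because edge vectors are differences of relative positions.

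Suppose that $Q$ fixes $U^H$ pointwise. For kernels $K_1,\dots,K_r$ from $U$ to $U$, the map

$$\Psi(y)=K_1(y_1)K_2(y_2)\cdots K_r(y_r)\,u_0$$

is equivariant. Its sum over the finite set $Hy^*$ lies in $U^H$, and so equals its sum over $QHy^*$. Let $\delta$ be the difference of the indicator functions of these two sets. Then $\sum_y\delta(y)\Psi(y)=0$ for all choices of kernels.

Each coordinate $y_\ell$ takes at most $2n\le2L+1$ values on the two sets. Group the sum by the value of $y_1$ and vary $K_1$. Lemma 8 gives, for each value $c$,

$$\sum_{y:\,y_1=c}\delta(y)\,K_2(y_2)\cdots K_r(y_r)\,u_0=0.$$

Repeating this for $y_2,\dots,y_r$ yields $\delta(y)u_0=0$ for every $y$. Thus $Qy^*\in Hy^*$, which implies $Q\in H$. So $H$ is visible, and Lemma 12 applies. ∎

## E Proof of Completeness and Universality (Section 5)

*Proof of Corollary 6.* Let $i$ be within $T-1$ hops of every node of $\mathcal G$, and let $\mathcal G'$ have the same output. By Theorem 1(a), the two graphs have the same multiset of colours at iteration $T$. In particular, they have equally many nodes. After moving $\mathcal G'$ by a translation and an element of $\mathfrak G$, some node $i'$ satisfies $x_{i'}=x_i$ and $\tau_{i'}^T=\tau_i^T$.

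Each node $j$ of $\mathcal G$ occurs in this view at depth at most $T-1$. So $\mathcal G'$ has a node with the same position, the same attributes and the same multiset of neighbour positions as $j$. Positions in $\mathcal G$ are distinct, so this assignment is injective, and by counting it is bijective. Positions in $\mathcal G'$ are then distinct as well. Equality of neighbour positions now shows that the bijection preserves edges and non-edges, so it is an isomorphism.

On a compact set $Y$ of such graphs, the output $o:Y\to o(Y)$ is a quotient map whose fibres are isomorphism classes. Every continuous invariant function therefore has the form $g\circ o$, with $g$ continuous on the compact set $o(Y)\subset\mathbb R^w$. Multilayer perceptrons approximate $g$ uniformly on this set. ∎
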